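# Feasible solutions to covering semidefinite programs in sublinear time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study covering semidefinite programs with $m$ dense positive semidefinite constraint matrices of order $n$, given by random access to their entries. For the standard form, whose objective is the trace, we give a randomized algorithm that with high probability returns exactly feasible primal and dual solutions whose values agree within a factor $1+\epsilon$. It uses $\tilde O(mn^{5/3}\epsilon^{-1}+n^3\epsilon^{-5/2})$ arithmetic operations and reads $\tilde O((mn^{4/3}+n^3)\epsilon^{-2})$ entries. These bounds involve neither the width nor a strictly feasible point. The time is $\tilde O(mn^{2-\gamma})$, against an input of size $mn^2$, whenever $\epsilon\ge n^{-1/3+\gamma}$ and $m\ge n^{1+\gamma}\epsilon^{-5/2}$. For an arbitrary cost matrix we show that $\Omega(mn^2)$ entries may have to be read. In that case we give a width-dependent algorithm, under the assumptions of Iyengar, Phillips and Stein.

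## 1 Introduction

A covering semidefinite program (SDP) asks for a cheapest matrix $X\succeq0$ with $\langle A_i,X\rangle\ge1$ for given matrices $A_1,\dots,A_m\succeq0$. Iyengar, Phillips and Stein [13] introduced this class with applications to sparsest cut, beamforming and classification. Their algorithm returns a feasible solution of relative error $\epsilon$. Its iteration count is linear in $\epsilon^{-1}$, in the *width* (a scaled bound on the eigenvalues of the $A_i$), and in the inverse feasibility margin of a known point. Every iteration evaluates all the constraints, which takes $mn^2$ operations on dense input.

Later work falls into three groups. The first removes the width. Following Jain and Yao [14], the algorithms of [1, 18] solve the standard form in $\tilde O(\epsilon^{-3})$ iterations, and [1] indicates how to reach $\tilde O(\epsilon^{-2})$. Elbassioni and Makino [8] obtain sparse dual solutions from a constraint oracle. For linear programs, Diakonikolas and Kornowski [6] need only $\tilde O(\epsilon^{-1})$ iterations. On explicit input, all these methods read every entry.

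The second group consists of interior point methods, which depend logarithmically on $\epsilon^{-1}$. For $m\ge n$ and any fixed $\zeta>0$, Song and Zhang [20] obtain time $\tilde O(mn^2+\min\{m,n^2\}n^{5/2+\zeta})$, with further gains for $m<n^{8/5}$. These methods also read every entry.

The third group samples the input. The time spent per constraint is quadratic in a Frobenius norm in the algorithm of Garber and Hazan [10], and quadratic in the width in that of Brandão, Dalzell, Gilyén and Vasconcelos [2]. Both parameters can be $n$ in a covering SDP. For example, let $A_i=nu_iu_i^\top$ for unit vectors $u_i$ that include an orthonormal basis. The least feasible trace is $1$, both parameters equal $n$, and neither bound is below $mn^2$.

We know of no earlier algorithm for covering SDPs that is both width-independent and sublinear.

### 1.1 New results

We give such an algorithm for the standard form with many dense constraints (Theorem 1). Table 1 compares it with earlier work. The term of our bound that grows with $m$ keeps the $\epsilon^{-1}$ rate of [13]. It replaces $mn^2$ by $mn^{5/3}$, and it contains neither the width nor the margin.

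| Algorithm | Term that grows with $m$ | On the example above |
|---|---|---|
| Smoothing [13] | $mn^2q\tau\lVert A\rVert\epsilon^{-1}$ | at least $mn^3\epsilon^{-1}$ |
| Width-independent [1, 18] | $mn^2\epsilon^{-2}$ | $mn^2\epsilon^{-2}$ |
| Interior point [20] | at least $mn^2$ | at least $mn^2$ |
| Entry sampling [10] | $mF^2\epsilon^{-2}$ | $mn^2\epsilon^{-2}$ |
| Row sampling [2] | $mn(\nu^*\lVert A\rVert)^2\epsilon^{-2}$ | $mn^3\epsilon^{-2}$ |
| This paper | $m\min\{n^{5/3}\epsilon^{-1},\,n^{1.41}\epsilon^{-2}\}$ | the same |

**Table 1.** Time bounds for the dense standard form, without logarithmic factors. Here $\nu^*$ is the optimum, $F=\nu^*\max_i\|A_i\|_F$, and $q,\tau,\|A\|$ are defined in Section 3. Terms free of $m$ are omitted. Ours is at most $n^3\epsilon^{-5/2}$.

Unlike [13], our algorithm is randomized, and the additive term can make it slower than earlier methods when $m$ is small or $\epsilon$ is tiny. For a general cost matrix with a trace bound, we prove a width-dependent result (Theorem 2). We also show that no width-independent sublinear algorithm exists in that setting (Proposition 1).

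The algorithm has four ingredients.

- **Trace reduction.** Averaging each constraint with the identity brings its trace down to $2n$. The change is undone by scaling and shifting, in the spirit of the rounding in [13].
- **A multilevel estimator.** For $B\succeq0$ of trace $O(n)$, we estimate $z^\top Bz$ from $O(n^{4/3})$ entries, whatever the spectrum of $B$. This is the main new tool. It builds on Nyström approximation and length-squared sampling [7, 9, 17], low-rank control variates [16], and multilevel Monte Carlo [11, 12].
- **A lazy sampler.** Rough estimates, kept on dyadic intervals, let us draw constraints from an exact softmax distribution by rejection. This scheme is due to Carmon, Jambulapati, Jin and Sidford [4]. We use positivity to bound its cost independently of the width.
- **A product potential.** We analyze the outer loop with a matrix version of the potential of Koufogiannakis and Young [15]. Its steps are random rank-one sketches of a matrix exponential, as in [2, 3].

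## 2 Preliminaries

We write $\langle A,B\rangle=\operatorname{Tr}(A^\top B)$, and use $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms. Real arithmetic, elementary functions, uniform and Gaussian draws, and reading one entry have unit cost. An alias table, built in linear time, samples from a finite distribution in constant time. We let $\omega$ be any exponent such that $d\times d$ matrices can be multiplied, and hence positive definite ones inverted, in time $O(d^\omega)$. We may take $\omega=2.376$ [5].

Fix a failure probability $\delta\in(0,1)$ and put $\Lambda=c_0\ln(2mn/(\epsilon\delta))$ for a large absolute constant $c_0$. The notation $\tilde O$ hides powers of $\Lambda$.

The analysis names certain *bad events*, each of probability $O(e^{-\Lambda})$. We regard a run as halted at the first one. The number of opportunities for a bad event is then at most a fixed polynomial in $m,n,\epsilon^{-1},\Lambda$. So for large $c_0$, none occurs with probability at least $1-\delta$. Claims about a run are made barring bad events.

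We use the following standard facts.

**(F1) Median of means.** If $\mathbb E\xi^2\le s^2$ and $0<r\le1$, then $O(\Lambda/r^2)$ independent copies of $\xi$ determine $\mathbb E\xi$ within $rs$, except with probability $e^{-\Lambda}$. Such a failure is a bad event.

**(F2) Gaussian moments.** If $y\sim N(0,\Sigma)$, $\sigma=\operatorname{Tr}\Sigma$, $M\succeq0$ and $0\le2u\sigma<1$, then
$$\mathbb E(y^\top My)^2\le3\langle M,\Sigma\rangle^2,\qquad \mathbb Ee^{-y^\top My}\le1-\langle M,\Sigma\rangle+\tfrac32\langle M,\Sigma\rangle^2,$$
$$\mathbb Ee^{u\|y\|^2}\le(1-2u\sigma)^{-1/2}\le1+\frac{u\sigma}{1-2u\sigma}.$$

**(F3) Golden–Thompson.** For symmetric $M,N$ we have $\operatorname{Tr}e^{M+N}\le\langle e^M,e^N\rangle$.

**(F4) Ville.** A nonnegative supermartingale ever exceeds $e^\Lambda$ times its initial value with probability at most $e^{-\Lambda}$.

**(F5) McDiarmid.** Let $f$ be a function of $d$ independent variables, and suppose that changing one variable changes $f$ by at most $s$. Then $\Pr[f>\mathbb Ef+t]\le e^{-2t^2/(ds^2)}$.

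**(F6) Polynomial approximation** [19, Theorem 4.1]. For $U\ge\ln(1/\xi)\ge1$, some polynomial of degree $O(\sqrt{U\ln(1/\xi)})$ is within $\xi$ of $e^{-x}$ on $[0,U]$. Chebyshev interpolation attains this error up to a factor logarithmic in the degree, in time quadratic in the degree.

## 3 The covering SDP

Let $A_1,\dots,A_m$ be nonzero positive semidefinite matrices, and let $C\succeq0$. The problem of [13] is
$$\nu^*=\min\{\langle C,X\rangle:\ \langle A_i,X\rangle\ge1\ \forall i,\ \ X\succeq0,\ \ \operatorname{Tr}X\le\tau\}.\tag{1}$$
A feasible $X$ of cost at most $(1+\epsilon)\nu^*$ is *relative $\epsilon$-optimal*. That paper makes two assumptions, in which we take $p,q\ge1$.

(a) A matrix $Y\succeq0$ is known with $\operatorname{Tr}Y\le\tau$ and $\langle A_i,Y\rangle\ge1+1/q$ for all $i$.

(b) A number $0<\nu_L\le\nu^*$ is known with $\langle C,Y\rangle\le p\nu_L$.

Write $\|A\|=\max_i\|A_i\|$. On dense input, Theorem 1 of [13] gives the time bound
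$$\tilde O\big(q\tau\|A\|(mn^2+n^3)\epsilon^{-1}\big),\tag{2}$$
up to a factor logarithmic in $p$.

The *standard form* and its dual are
$$\min\{\operatorname{Tr}X:\langle A_i,X\rangle\ge1\ \forall i,\ X\succeq0\},\qquad\max\Big\{\sum_iv_i:\sum_iv_iA_i\preceq I,\ v\ge0\Big\}.\tag{3}$$
We again call the optimum $\nu^*$. Let $a\ge\|A\|$ be any supplied upper bound, with $a=\infty$ allowed, and set $w=\min\{n,a\nu^*\}$. The algorithm need not know $w$. Our main result uses neither (a) nor (b).

**Theorem 1.** *Let $0<\epsilon<1$ and $1\le d\le n^{2/3}$, and put*
$$E=n^2\min\Big\{\frac1{d\epsilon^2},\ \frac1{\sqrt d\,\epsilon}\Big\}.$$
*Given random access to the entries of the $A_i$, a randomized algorithm does the following with probability at least $1-\delta$. It returns feasible solutions $X,v$ of (3) with $\operatorname{Tr}X\le(1+\epsilon)\sum_iv_i$, runs in time*
$$\tilde O\big(m(d^\omega+E)+n^2w\,\epsilon^{-5/2}\big),$$
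*and reads $\tilde O(mE+n^2w\,\epsilon^{-2})$ entries.*

The proof is completed in Section 4.5. One further pass, in time $O(mn^2)$, makes the feasibility of $X$ certain: divide $X$ by $\min_i\langle A_i,X\rangle$. The rest of this section gives consequences and limits of the theorem.

### 3.1 The trace objective

Take $d=n^{2/3}$ with $\omega\le5/2$, and then $d=n^{2/(\omega+1)}$.

**Corollary 1.** *With probability at least $1-\delta$, a relative $\epsilon$-optimal solution of (3) can be found in time*
$$\tilde O\big(mn^{5/3}\epsilon^{-1}+n^2w\,\epsilon^{-5/2}\big)$$
*from $\tilde O((mn^{4/3}+n^2w)\epsilon^{-2})$ entries. It can also be found in time*
$$\tilde O\big(mn^{2\omega/(\omega+1)}\epsilon^{-2}+n^2w\,\epsilon^{-5/2}\big).$$

The exponent $2\omega/(\omega+1)$ is below $1.41$ for $\omega=2.376$, and is $3/2$ with schoolbook multiplication.

The corollary also solves (1) when $C=I$ and (a) holds. The trace bound does not change the optimum, and if $\operatorname{Tr}X>\tau$ we return the cheaper point $Y$. With $a=\|A\|$ we have $w\le\tau\|A\|$. So the first bound is no larger than (2) whenever $\epsilon\ge(m+n)^{-2/3}$.

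Without a trace bound, any $C\succ0$ reduces to (3) through $A_i\mapsto C^{-1/2}A_iC^{-1/2}$. For diagonal $C$ this costs $O(1)$ per entry read. In general it costs $O(mn^\omega+n^3)$.

### 3.2 General objectives

**Theorem 2.** *Suppose (1) satisfies (a) and (b), a finite bound $a\ge\|A\|$ is given, and $W=\tau a$. For $0<\epsilon<1$, with probability at least $1-\delta$, a relative $\epsilon$-optimal solution can be found in time*
$$\tilde O\Big(mn^{3/2}\min\{W,\sqrt n\}\,\frac{pq}\epsilon+n^3W\Big(\frac{pq}\epsilon\Big)^2\Big).$$
*Here $\tilde O$ also hides logarithms of $W,p,q$, and an eigendecomposition is charged $O(n^3)$, as in [13].*

For $a=\|A\|$, polylogarithmic $p$ and $m\ge n^{3/2}q/\epsilon$, this improves (2) by a factor of at least $\sqrt n$, up to logarithms. We do not recover the logarithmic dependence on $p$ stated in [13]. The proof is in Appendix A.

**Proposition 1.** *Let $\epsilon<1/2$ and $n\ge2$. Consider algorithms that return a relative $\epsilon$-optimal solution with probability at least $2/3$.*

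1. *For (3), they must read $\Omega(mn)$ entries in the worst case.*
2. *For (1), they must read $\Omega(mn^2)$ entries in the worst case, even when $q=1$, $p=4$ and $\tau a=5n$.*

The proof is in Appendix B. Part 2 shows that Theorem 1 cannot extend to every $C$. For fixed $\epsilon$, we leave open the gap between $mn$ and $mn^{4/3}$.

## 4 Computing a relative $\epsilon$-optimal solution from few entries

The proof of Theorem 1 has five steps.

- Section 4.1 turns a guess $\nu$ of the optimum into a decision problem whose matrices have trace at most $2n$.
- Section 4.2 estimates quadratic forms of such matrices.
- Section 4.3 uses these estimates to draw poorly covered constraints.
- Section 4.4 solves the decision problem with one drawn constraint per iteration.
- Section 4.5 searches over $\nu$.

We assume $\epsilon\le1/12$ and rescale it at the end.

### 4.1 Reducing the traces and rounding

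For $\nu>0$ define
$$t_i=\frac{\nu\operatorname{Tr}A_i}n,\qquad\beta_i=\frac1{\max\{1,t_i\}},\qquad B_i=\beta_i\nu A_i+(1-\beta_i)I.\tag{4}$$
Once the diagonals have been read, each entry of $B_i$ is available in constant time.

**Lemma 1.** *We have $B_i\succeq0$, $\operatorname{Tr}B_i\le2n$ and $\|B_i\|\le\min\{2n,\max\{1,\nu a\}\}$. Moreover:*

1. *Suppose $\bar X\succeq0$, $\operatorname{Tr}\bar X=1$ and $\langle B_i,\bar X\rangle\ge1-\theta$ for all $i$, where $0<\theta\le1/2$. Then $X=\frac\nu{1-\theta}(\bar X+\frac\theta nI)$ is feasible for (3), and $\operatorname{Tr}X\le(1+4\theta)\nu$.*
2. *Suppose $\bar x$ is a probability vector with $\sum_i\bar x_iB_i\preceq I$. Then $v_i=\nu\beta_i\bar x_i/\sum_j\beta_j\bar x_j$ is dual feasible and has value $\nu$.*

*Proof.* The first claims hold because $\beta_it_i\le1$ and $B_i$ is a convex combination of $\nu A_i$ and $I$.

In part 1 the hypothesis reads $\beta_i(\nu\langle A_i,\bar X\rangle-1)\ge-\theta$. Since $1/\beta_i\le1+t_i$, we get $\nu\langle A_i,\bar X\rangle\ge1-\theta-\theta t_i$. The shift contributes $\nu\langle A_i,\theta I/n\rangle=\theta t_i$, so $\langle A_i,X\rangle\ge1$. Also $\operatorname{Tr}X=\nu(1+\theta)/(1-\theta)\le(1+4\theta)\nu$.

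In part 2 the hypothesis rearranges to $\nu\sum_i\beta_i\bar x_iA_i\preceq(\sum_i\beta_i\bar x_i)I$. □

### 4.2 Estimating a quadratic form

A *$c$-estimator* for $B\succeq0$ receives a vector $z$ together with an alias table for the distribution $z_j^2/\|z\|^2$. In time $O(c)$ it returns a random number $Q(z)$ such that
$$\mathbb EQ(z)=z^\top Bz,\qquad\mathbb EQ(z)^2=O(\Lambda^3)\,\big(z^\top(B+I)z\big)^2.\tag{5}$$
We set $Q(0)=0$. By homogeneity it suffices to treat unit vectors.

For a unit vector $z$, a *$k$-sample* of $z$ is $\tilde z=\frac1k\sum_{s=1}^ke_{j_s}/z_{j_s}$, where the $j_s$ are independent and $\Pr[j_s=j]=z_j^2$.

**Lemma 2.** *If $\tilde z,\tilde z'$ are independent $k$-samples of $z$ and $R\succeq0$, then*
$$\mathbb E\,\tilde z^\top R\tilde z'=z^\top Rz,\qquad\mathbb E(\tilde z^\top R\tilde z')^2\le\big(z^\top Rz+\|R\|_F/k\big)^2.$$

*Proof.* We have $\mathbb E\tilde z=z$ and $M:=\mathbb E\tilde z\tilde z^\top\preceq zz^\top+I/k$. The second moment equals $\operatorname{Tr}(RMRM)$. Replacing the two copies of $M$ by their upper bound, one at a time, gives at most
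$$(z^\top Rz)^2+\frac{2z^\top R^2z}k+\frac{\|R\|_F^2}{k^2}.$$
Finally, $z^\top R^2z\le\|R\|_F\,z^\top Rz$. □

A matrix of trace $2n$ can have Frobenius norm $2n$, so Lemma 2 alone saves nothing. We first subtract a Nyström approximation.

**Lemma 3.** *Let $B\succeq0$ have trace $1$. Draw $j_1,\dots,j_d$ independently with $\Pr[j_s=j]=B_{jj}$. Let $S$ have columns $e_{j_s}/\sqrt{dB_{j_sj_s}}$, and set*
$$N=BS(S^\top BS+I/d)^{-1}S^\top B,\qquad R=B-N.$$
*Then $0\preceq R\preceq B$. Except with probability $e^{-\Lambda}$, we also have $\|R\|_F\le(2+\sqrt\Lambda)/\sqrt d$.*

*Proof.* Put $\hat B=B^{1/2}SS^\top B^{1/2}$. This is an average of $d$ independent rank-one orthogonal projections, each with mean $B$. Hence $\operatorname{Tr}\hat B=1$ and $\mathbb E\|B-\hat B\|_F^2\le1/d$. Changing one index moves $\hat B$ by at most $\sqrt2/d$ in Frobenius norm. By (F5), except with probability $e^{-\Lambda}$,
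$$\|B-\hat B\|_F\le(1+\sqrt\Lambda)/\sqrt d.$$

Let $D=(I+d\hat B)^{-1}$, so that $0\preceq D\preceq I$. The Woodbury identity gives $R=B^{1/2}DB^{1/2}$, and hence $0\preceq R\preceq B$. The matrices $R$ and $D^{1/2}BD^{1/2}$ have the same eigenvalues, so
$$\|R\|_F\le\|B-\hat B\|_F+\|D^{1/2}\hat BD^{1/2}\|_F.$$
An eigenvalue $\lambda$ of $\hat B$ contributes $\lambda^2/(1+d\lambda)^2\le\lambda/d$ to the square of the last term. That term is therefore at most $1/\sqrt d$. □

Computing $z^\top Nz$ exactly and sampling the residual would cost $nd+n^2/d$, which is at least $n^{3/2}$. We do better by sampling the low-rank part too, at a separate rate for each scale of rank.

**Lemma 4.** *Let $0\ne B\succeq0$ with $\operatorname{Tr}B\le2n$, and let $1\le d\le n^{2/3}$. Barring a bad event, an $(n^2/d)$-estimator for $B$ can be built in time $O(n+d^\omega)$ from $O(n+d^2)$ entries.*

*Proof.* Round $d$ down to a power of two, $d=2^H$. For $h=1,\dots,H$, apply Lemma 3 to $B/\operatorname{Tr}B$ with $2^h$ indices, and scale back to obtain $B=N_h+R_h$. We store only the sampling matrices and the small inverses, which gives the stated construction cost. Set $N_0=0$, $R_0=B$ and $R_{H+1}=0$.

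Let $b=2(2+\sqrt\Lambda)$. Unless Lemma 3 fails, which is a bad event,
$$0\preceq R_h\preceq B,\qquad\|R_h\|_F\le bn2^{-h/2}\qquad(0\le h\le H+1).$$

Given a unit vector $z$, let $k_h=\lceil n2^{-h/2}\rceil$. Draw independent $k_h$-samples $\tilde z_h,\tilde z_h'$ and return
$$Q(z)=\sum_{h=0}^H\tilde z_h^\top(R_h-R_{h+1})\tilde z_h'.$$
The expectations telescope to $z^\top Bz$. By Lemma 2, both $\tilde z_h^\top R_h\tilde z_h'$ and $\tilde z_h^\top R_{h+1}\tilde z_h'$ have root mean square at most $z^\top Bz+b$. Minkowski's inequality bounds the root mean square of $Q(z)$ by $2(H+1)b\,(z^\top Bz+1)$. This proves (5).

It remains to bound the time. A bilinear form in $N_h$ on two $k$-sparse vectors needs two $2^h\times k$ submatrices of $B$ and the stored inverse. It therefore costs $O(2^hk+4^h)$. For $h<H$ we use $R_h-R_{h+1}=N_{h+1}-N_h$. For $h=H$ we use $R_H=B-N_H$, which needs $k_H^2$ further entries. The total is
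$$O\Big(k_H^2+\sum_{h\le H}(2^hk_h+4^h)\Big)=O\big(n^2/d+n\sqrt d+d^2\big)=O(n^2/d),$$
where the last step uses $d\le n^{2/3}$. □

Once the construction succeeds, (5) holds for every $z$. Later queries may therefore depend on earlier answers.

### 4.3 Sampling a constraint

Throughout this section, each $B_i\succeq0$ has a $c$-estimator with $n\le c\le n^2$, and $U\ge\Lambda$ is a threshold with $\ln U=O(\Lambda)$.

**Lemma 5.** *Let $\Delta\succeq0$ be stored explicitly, and let $0<\alpha\le1$. Put $\mu=\operatorname{Tr}\Delta$, $\ell=\langle B_i,\Delta\rangle$ and $u=1+\mu+\min\{\ell,U\}$. Suppose $\tilde O(n^2/c)$ independent vectors from $N(0,\Delta)$ are supplied with their alias tables. Barring a bad event, in time $\tilde O(\min\{n^2,cu^2/\alpha^2\})$ we can either report correctly that $\ell\ge U$, or estimate $\ell$ within $\alpha$.*

*Proof.* For $z\sim N(0,\Delta)$, (5) and (F2) give $\mathbb EQ(z)=\ell$ and $\mathbb EQ(z)^2=O(\Lambda^3)(\ell+\mu)^2$. By (F1), $\tilde O(1)$ vectors give a number $s$ with $|s-(\ell+\mu)|\le(\ell+\mu)/2$.

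If $s>\frac32(U+\mu)$, then $\ell>U$ and we report this. Otherwise $s\le\frac32u$ and $\ell+\mu\le2s$. By (F1), $\tilde O((1+s)^2/\alpha^2)$ fresh vectors then give error at most $\alpha$. If that number exceeds $n^2/c$, we compute $\ell$ exactly instead. □

Consider an algorithm that starts from $X=0$ and adaptively adds terms $yy^\top$ to $X$. Call $L_i=\langle B_i,X\rangle$ the *load* of $i$. Loads never decrease. The procedure SAMPLE keeps an active set $\mathcal A$, initially $\{1,\dots,m\}$. Define
$$\Phi=\sum_{i\in\mathcal A}e^{-L_i},\qquad\pi_i=e^{-L_i}/\Phi\quad(i\in\mathcal A).$$

SAMPLE updates its load estimates only at *checkpoints*. Let $X^{(k)}$ and $\hat L_i^{(k)}$ be the matrix and the estimates at checkpoint $k$. They are zero for $k=0$, and the counter $k$ persists between calls. For $k\ge1$, let $k^-$ be $k$ minus the largest power of two dividing $k$. Set $K=\lceil U+\ln m\rceil+3$ and $J=1+\lfloor\log_2K\rfloor$.

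> **SAMPLE**
>
> 1. If $\mathcal A=\emptyset$, report this and stop.
> 2. Make up to $\lceil e^3\Lambda\rceil$ *trials*. In a trial, draw $i\in\mathcal A$ with probability proportional to $\exp(-\hat L_i^{(k)})$ and compute $L_i$ exactly. With probability $\min\{1,\exp(\hat L_i^{(k)}-L_i-1)\}$, accept and return $i$.
> 3. *Checkpoint.* Set $k\leftarrow k+1$, $X^{(k)}\leftarrow X$ and $\Delta_k\leftarrow X^{(k)}-X^{(k^-)}$.
> 4. For each $i\in\mathcal A$, apply Lemma 5 to $\Delta_k$ with $\alpha=1/J$. If it reports $\ell\ge U$, remove $i$. Otherwise add its estimate to $\hat L_i^{(k^-)}$ to obtain $\hat L_i^{(k)}$, and remove $i$ if $\hat L_i^{(k)}\ge U+1$.
> 5. Go to step 1.

**Fig. 1.** Drawing a constraint.

**Lemma 6.** *Suppose there are at most $T\ge U$ calls and at most $T$ added terms, and $\operatorname{Tr}X\le2U$ at each call. Barring bad events:*

1. *Every $i\notin\mathcal A$ has $L_i\ge U$.*
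2. *Given the history before a trial, and given that the trial accepts, the returned index has distribution $\pi$.*
3. *The total time is $\tilde O(m\min\{cU^2,\,n\sqrt c\,U\}+n^2T)$.*

*Proof.* For $k\le K$, the chain $k,k^-,(k^-)^-,\dots$ reaches $0$ in at most $J$ steps. Hence $|\hat L_i^{(k)}-\langle B_i,X^{(k)}\rangle|\le1$. This proves part 1. It also shows that an index surviving a checkpoint has load at most $U+2$ at that moment.

Since loads never decrease, $\hat L_i^{(k)}-L_i-1\le0$. A trial thus returns $i$ with probability $e^{-L_i-1}/\sum_{j\in\mathcal A}\exp(-\hat L_j^{(k)})$, which proves part 2.

*The number of checkpoints.* Let $\Phi^{(k)}$ be the value of $\Phi$ just after the removals at checkpoint $k$. A trial accepts with probability at least $e^{-2}\Phi/\Phi^{(k)}$. If $\Phi>\Phi^{(k)}/e$, then all the trials of step 2 reject with probability at most $e^{-\Lambda}$. We declare this a bad event.

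It follows that $\Phi^{(k)}\le me^{-k}$. On the other hand, $\Phi^{(k)}\ge e^{-U-2}$ unless $\mathcal A$ is empty. So there are at most $K=O(U)$ checkpoints, which justifies the restriction $k\le K$ above.

*Shared costs.* There are $\tilde O(T+K)$ trials, each costing $O(n^2)$. Maintaining $X$ and its snapshots costs $O(n^2(T+K))$, and the alias tables for step 2 cost $O(mK)$.

The intervals $(k^-,k]$ of any one length are disjoint, so each term $yy^\top$ belongs to at most $J$ of the matrices $\Delta_k$. We draw a vector from $N(0,\Delta_k)$ by summing the corresponding vectors $y$ with independent standard Gaussian coefficients. At each checkpoint, all constraints share the same $\tilde O(n^2/c)\le\tilde O(n)$ vectors. Generating them takes $\tilde O(n^2T)$ time overall.

*The cost of one constraint.* Fix $i$, and let $u_k$ be the parameter of Lemma 5 at each checkpoint that examines $i$. The traces of the $\Delta_k$ sum to at most $2JU$. The index $i$ survives all these checkpoints except possibly the last. Omitting the last, the values $\langle B_i,\Delta_k\rangle$ therefore sum to at most $J(U+2)$. At the last one, $\min\{\ell,U\}\le U$. Thus
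$$\sum_ku_k\le K+2JU+J(U+2)+U=\tilde O(U).$$
The quantity $\min\{n^2,cu_k^2\}$ is at most $cu_k^2$ and at most $n\sqrt c\,u_k$. Summing either bound proves part 3. □

### 4.4 Solving the decision problem

Let $W\ge1$ be a known bound on every $\|B_i\|$. Set
$$U=\frac\Lambda\epsilon,\qquad\eta=\frac\epsilon{4W},\qquad\Gamma=\frac{U+3\Lambda}{1-\epsilon}.\tag{6}$$
Then $\Gamma+\Lambda\le(1+6\epsilon)U\le2U$. For $\Psi\succeq0$, write $Z=\operatorname{Tr}e^\Psi$ and $G=e^\Psi/Z$.

**Lemma 7.** *Suppose we know $b\le2U$ with $\|\Psi\|\le b\le\ln Z+\Lambda+2$. Barring a bad event, in time $\tilde O(n^2\epsilon^{-1/2})$ we can compute $\tilde Z\in[Z/2,2Z]$. In the same time we can then draw $y\sim N(0,\Sigma)$, where*
$$\sigma:=\operatorname{Tr}\Sigma\in[\eta/3,\eta],\qquad\Sigma\succeq(1-\epsilon/8)\,\sigma G.$$
*This requires a one-time setup of cost $\tilde O(\epsilon^{-1})$.*

*Proof.* Let $\xi=\epsilon e^{-\Lambda-2}/(64n)$. By (F6), fix once a polynomial $r$ of degree $\tilde O(\epsilon^{-1/2})$ within $\xi$ of $e^{-x}$ on $[0,U]$. Define $P=r((bI-\Psi)/2)+\xi I$. Applying $P$ to a vector takes the stated time.

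For each eigenvalue $\lambda$ of $\Psi$, the corresponding eigenvalue of $P$ lies between $e^{(\lambda-b)/2}$ and $e^{(\lambda-b)/2}+2\xi$. Since $e^{-b}Z\ge e^{-\Lambda-2}$,
$$P^2\succeq e^{-b}e^\Psi,\qquad\operatorname{Tr}P^2\le e^{-b}Z+8n\xi\le(1+\epsilon/8)e^{-b}Z.$$

For a standard Gaussian vector $g$ we have $\mathbb E\|Pg\|^2=\operatorname{Tr}P^2$. By (F1) and (F2), $O(\Lambda)$ draws give a number $s$ between $\frac12\operatorname{Tr}P^2$ and $\frac32\operatorname{Tr}P^2$. Set $\tilde Z=e^bs$ and $y=\sqrt{\eta/(2s)}\,Pg$ with a fresh $g$. Then $\Sigma=\eta P^2/(2s)$, and all the claims follow. □

> **DECIDE**
>
> Set $X\leftarrow0$, $x\leftarrow0\in\mathbb R^m$, $\Psi\leftarrow0$ and $b\leftarrow0$. Repeat:
>
> 1. Compute $\tilde Z$ by Lemma 7. If $\ln\tilde Z\ge U+2\Lambda+1$, return $X/\operatorname{Tr}X$.
> 2. If $\operatorname{Tr}X\ge\Gamma$, return $x/\sum_ix_i$.
> 3. Call SAMPLE. If it reports $\mathcal A=\emptyset$, return $X/\operatorname{Tr}X$. Otherwise let $i$ be its output.
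> 4. Draw $y$ by Lemma 7, and set
> $$X\leftarrow X+yy^\top,\quad x_i\leftarrow x_i+\|y\|^2,\quad\Psi\leftarrow\Psi+(1-\epsilon)\|y\|^2B_i,\quad b\leftarrow\ln\tilde Z+\Lambda+1.$$

**Fig. 2.** The decision procedure.

The primal and the dual advance by the same random amount $\|y\|^2$. This is why a constant-factor estimate of $Z$ is enough.

**Lemma 8.** *Barring bad events, DECIDE stops after $\tilde O(W\epsilon^{-2})$ iterations. It returns one of the following:*

- *a matrix $\bar X\succeq0$ of trace $1$ with $\langle B_i,\bar X\rangle\ge1-6\epsilon$ for all $i$;*
- *a probability vector $\bar x$ with $\sum_i\bar x_iB_i\preceq I$.*

*Proof.* Throughout the run, $\sum_ix_i=\operatorname{Tr}X$ and $\Psi=(1-\epsilon)\sum_ix_iB_i$.

*Step sizes.* By (F2) with $u=1/(4\eta)$, the event $\|y\|^2>4\eta\Lambda$ has probability at most $\sqrt2e^{-\Lambda}$. Declare it bad. Each step then raises $\operatorname{Tr}X$ and $\|\Psi\|$ by at most $\Lambda$. In particular, $\operatorname{Tr}X\le\Gamma+\Lambda$ at all times.

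Before a step we have $\|\Psi\|\le\ln Z\le\ln\tilde Z+1$, so the new $b$ bounds the new $\|\Psi\|$. Since $Z$ never decreases, $b\le\ln Z+\Lambda+2$. The test in step 1 gives $b\le U+3\Lambda+2\le2U$. Thus Lemma 7 always applies.

*Number of iterations.* We have $\sigma/(3\eta)\in[1/9,1/3]$. So (F2) gives $\mathbb Ee^{-\|y\|^2/(3\eta)}\le1-\sigma/(6\eta)\le e^{-1/18}$. If $t$ counts the steps, then $\exp(t/18-\operatorname{Tr}X/(3\eta))$ is a supermartingale. By (F4), barring a bad event,
$$t\le18\big(\Lambda+2U/(3\eta)\big)=\tilde O(W\epsilon^{-2}).$$

*The potential.* We claim that $Z\Phi$ is a supermartingale. Rejected trials leave it unchanged, and removals from $\mathcal A$ decrease it.

Now condition on the history before a trial and on its acceptance. The index $i\sim\pi$ and the ensuing vector $y\sim N(0,\Sigma)$ are independent. Put
$$\bar B=\sum_j\pi_jB_j,\qquad D_+=\big\langle e^{(1-\epsilon)\|y\|^2B_i}-I,\,G\big\rangle,\qquad D_-=\sum_j\pi_j\big(1-e^{-y^\top B_jy}\big).$$
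Here $D_+\ge0$ and $0\le D_-\le1$. The step multiplies $\Phi$ by $1-D_-$. By (F3), it multiplies $Z$ by at most $1+D_+$. So it multiplies $Z\Phi$ by at most $1+D_+-D_-$.

Recall that $\sigma W\le\epsilon/4$. For each eigenvalue $\lambda$ of $B_i$, (F2) gives
$$\mathbb E_y\,e^{(1-\epsilon)\|y\|^2\lambda}-1\le\frac{(1-\epsilon)\sigma\lambda}{1-\epsilon/2}\le(1-\epsilon/2)\sigma\lambda.$$
Hence $\mathbb ED_+\le(1-\epsilon/2)\sigma\langle\bar B,G\rangle$. Since $\langle B_j,\Sigma\rangle\le\epsilon/4$, (F2) and Lemma 7 also give
$$\mathbb ED_-\ge(1-3\epsilon/8)\langle\bar B,\Sigma\rangle\ge(1-\epsilon/2)\sigma\langle\bar B,G\rangle.$$
This proves the claim. Initially $Z\Phi=nm\le e^\Lambda$. By (F4), barring a bad event, $Z\Phi\le e^{2\Lambda}$ throughout.

*The output.* At a return from step 1 we have $Z\ge e^{U+2\Lambda}$, so $\Phi\le e^{-U}$ and every active load is at least $U$. Inactive loads are at least $U$ by Lemma 6. Thus at a return from step 1 or step 3,
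$$\frac{\langle B_i,X\rangle}{\operatorname{Tr}X}\ge\frac U{\Gamma+\Lambda}\ge1-6\epsilon\qquad\text{for all }i.$$
At a return from step 2,
$$\|\Psi\|\le\ln Z\le U+2\Lambda+2\le(1-\epsilon)\Gamma\le(1-\epsilon)\sum_ix_i.$$
This says that $\sum_i\bar x_iB_i\preceq I$. □

### 4.5 Bisection on the objective value

*Proof of Theorem 1.* To *test* a value $\nu$, define the $B_i$ by (4) and build their estimators by Lemma 4. Then run DECIDE with $W=\min\{2n,\max\{1,\nu a\}\}$. By Lemmas 8 and 1, with $\theta=6\epsilon$, a test produces either a feasible $X$ with $\operatorname{Tr}X\le(1+24\epsilon)\nu$, or a feasible $v$ of value $\nu$.

Let $j$ minimize $\operatorname{Tr}A_j$, and set $\nu_{\rm lo}=1/\operatorname{Tr}A_j$. The vector $\nu_{\rm lo}e_j$ is dual feasible, and $\nu_{\rm lo}I$ is primal feasible. Hence $\nu_{\rm lo}\le\nu^*\le n\nu_{\rm lo}$.

Test $2\nu_{\rm lo}$, and double $\nu_{\rm lo}$ each time the result is a dual solution. Weak duality keeps $\nu_{\rm lo}\le\nu^*$. So within $O(1+\log n)$ tests we obtain a primal solution for $\nu_{\rm hi}=2\nu_{\rm lo}$. Then bisect, keeping a dual solution for $\nu_{\rm lo}$ and a primal solution for $\nu_{\rm hi}$, until $\nu_{\rm hi}\le(1+\epsilon)\nu_{\rm lo}$. The final pair satisfies
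$$\operatorname{Tr}X\le(1+24\epsilon)(1+\epsilon)\sum_iv_i\le(1+27\epsilon)\sum_iv_i.$$

There are $\tilde O(1)$ tests, each with $\nu\le2\nu^*$. Feasibility of an optimal solution implies $a\nu^*\ge1$, so $W\le2w$. A test therefore has $T=\tilde O(w\epsilon^{-2})$ iterations. Its costs are as follows.

- Building the estimators takes time $O(m(n+d^\omega))$ and reads $O(m(n+d^2))$ entries.
- By Lemma 6 with $c=n^2/d$, SAMPLE takes time $\tilde O(mE+n^2T)$.
- The remaining steps take time $\tilde O(n^2T\epsilon^{-1/2})$ and read $O(n^2T)$ entries.

Since $n+d^2=O(n^2/d)=O(E)$, these sum to the stated bounds. Running the algorithm with $\epsilon/27$ in place of $\epsilon$ completes the proof. □

## A Details for general objectives

*Proof of Theorem 2.* Let $\theta=\epsilon/(24pq)$ and $\Lambda=c_0\ln(2mnW/(\theta\delta))$. Assumption (a) implies $W\ge1$. Define $U,\eta,\Gamma$ by (6) with $\theta$ in place of $\epsilon$, and let $T=\lceil\Gamma/\eta\rceil$.

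Put $B_i=\tau A_i$, so that $\|B_i\|\le W$ and $\|B_i\|_F\le\sqrt nW$. Lemma 2 with $k=\lceil\sqrt nW\rceil$ gives an $nW^2$-estimator, and exact evaluation is an $n^2$-estimator. We may therefore run SAMPLE with $c=\min\{nW^2,n^2\}$.

*The matrix step.* To test a value $\nu>0$, let $\hat C=\tau C/\nu$ and
$$\mathcal K=\{M\succeq0:\ \operatorname{Tr}M\le1,\ \langle\hat C,M\rangle\le1\}.$$
For $\mu\ge0$ define
$$f(\Psi,\mu)=\mu+\ln\big(1+\operatorname{Tr}e^{\Psi-\mu\hat C}\big),\qquad G(\Psi,\mu)=\frac{e^{\Psi-\mu\hat C}}{1+\operatorname{Tr}e^{\Psi-\mu\hat C}},$$
and let $f^*(\Psi)=\min_{\mu\ge0}f(\Psi,\mu)$. For $M\in\mathcal K$, the logarithm is at least $\langle\Psi-\mu\hat C,M\rangle$. Hence
$$f^*(\Psi)\ge\langle\Psi,M\rangle\qquad(M\in\mathcal K).\tag{7}$$

The function $f$ is convex in $\mu$, with derivative $1-\langle\hat C,G\rangle\le1$. Since $f\ge\mu$, the derivative is positive at $\mu=f(\Psi,0)+1$. Bisect on its sign in $[0,f(\Psi,0)+1]$ until the interval has length at most $1/T$, and take the right endpoint. This gives $\mu$ with
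$$G(\Psi,\mu)\in\mathcal K,\qquad f(\Psi,\mu)\le f^*(\Psi)+1/T.\tag{8}$$
Below we always have $\|\Psi\|\le T$, so the search takes $\tilde O(1)$ eigendecompositions.

*One test.* Start with $X=\Psi=0$, and repeat the following $T$ times.

1. Compute $G$ as in (8).
2. Call SAMPLE, and stop if $\mathcal A$ is empty.
3. With the returned index $i$, set $X\leftarrow X+\eta G$ and $\Psi\leftarrow\Psi+(1-\theta)\eta B_i$.

Each update of $X$ consists of $n$ rank-one terms, and $\operatorname{Tr}X\le\eta T\le(1+6\theta)U$.

Let $D_+=\langle e^{(1-\theta)\eta B_i}-I,G\rangle$ and $D_-=\sum_j\pi_j(1-e^{-\eta\langle B_j,G\rangle})$. By (F3) and (8), a step multiplies $e^{f^*(\Psi)}\Phi$ by at most $e^{1/T}(1+D_+-D_-)$. We have $\eta W=\theta/4$, and on $[0,1]$ we have $e^s-1\le s+s^2$ and $1-e^{-s}\ge s-s^2/2$. With $\bar B=\sum_j\pi_jB_j$, it follows that
$$\mathbb ED_+\le(1-\theta)(1+\theta/4)\eta\langle\bar B,G\rangle\le(1-\theta/8)\eta\langle\bar B,G\rangle\le D_-.$$
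So $e^{f^*(\Psi)-t/T}\Phi$ is a supermartingale, where $t$ counts the steps. Its initial value is at most $(n+1)m\le e^\Lambda$. By (F4), barring a bad event, $\Phi\le e^{2\Lambda+1-f^*(\Psi)}$ throughout.

The test *succeeds* if $\mathcal A$ becomes empty, or if the value $f(\Psi,\mu)$ computed by (8) for the final $\Psi$ is at least $U+2\Lambda+2$. In both cases every load is at least $U$. Then $X'=\tau X/U$ satisfies
$$\langle A_i,X'\rangle\ge1\ \ \forall i,\qquad\operatorname{Tr}X'\le(1+6\theta)\tau,\qquad\langle C,X'\rangle\le(1+6\theta)\nu.\tag{9}$$

If $\nu\ge\nu^*$ and $X^*$ is optimal, then $X^*/\tau\in\mathcal K$. After $T$ steps, (7) gives $f^*(\Psi)\ge(1-\theta)\eta T\ge U+3\Lambda$, so the test succeeds. A failed test thus shows that $\nu<\nu^*$.

*Bisection and rounding.* Bisect geometrically on $[\nu_L,\langle C,Y\rangle]$ until the ratio of the endpoints is at most $1+\theta$. The matrix $Y$ itself satisfies (9) at the initial upper endpoint. After $\tilde O(1)$ tests we hold a matrix $X'$ that meets the cover constraints, has trace at most $(1+8\theta)\tau$, and has cost at most $(1+8\theta)\nu^*$.

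Set $\beta=8\theta(q+1)\le1$ and return
$$X''=(1-\beta)X'+\beta\,\frac q{q+1}\,Y.$$
By (a), $X''$ meets the cover constraints. Its trace is at most $\tau(1+8\theta-\beta/(q+1))=\tau$. By (b), its cost is at most $(1+8\theta+\beta p)\nu^*\le(1+24pq\theta)\nu^*=(1+\epsilon)\nu^*$.

By Lemma 6, applied with $nT$ rank-one terms, each test takes time $\tilde O(mn\sqrt c/\theta+n^3T)$. Since $T=\tilde O(W/\theta^2)$, this is the stated bound. □

## B Lower bounds

*Proof of Proposition 1.* In each part we compare a base instance with a perturbed one, chosen so that no matrix is relative $\epsilon$-optimal for both. Run the algorithm on both with the same random choices. Both outputs are correct with probability at least $1/3$, and in that case they differ. So on the base instance, the algorithm reads a perturbed position with probability at least $1/3$.

*Part 1.* Let $A_i=ne_{k_i}e_{k_i}^\top$ for independent uniform indices $k_i$. The matrix $I/n$ is feasible, so $\nu^*\le1$. Changing the nonzero entry of any one $A_i$ to $1/2$ makes $\nu^*\ge2$. Hence, for each $i$, that entry is read with probability at least $1/3$.

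Fix all randomness except $k_i$. As long as the answers from $A_i$ are zero, the positions read in $A_i$ form a fixed sequence. The first $\lfloor n/6\rfloor$ of them contain the nonzero entry with probability at most $1/6$. So with probability at least $1/6$, more than $n/6$ entries of $A_i$ are read. The expected total is at least $mn/36$.

*Part 2.* Let $z=\mathbf 1/\sqrt n$ and $P=I-zz^\top$, and set
$$C=zz^\top+3nP,\qquad A_i=zz^\top/n+P,\qquad\tau=4n.$$
The matrix $nzz^\top$ is feasible with cost $n$, and $C\succeq nA_i$. Hence $\nu^*=n$.

Perturb one constraint to $A'=A_i-\frac14(e_ke_l^\top+e_le_k^\top)$, where $k\ne l$. Write $A'$ in blocks with respect to $z$ and $z^\perp$. Its corner entry is $1/(2n)$. Its off-diagonal block has squared norm at most $1/(8n)$. Its remaining block lies between $\frac34I$ and $\frac54I$. Since $\frac1{8n}\le\frac1{2n}\cdot\frac34$, the Schur complement test gives $A'\succeq0$.

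For $C-\frac{3n}2A'$, the corner entry is $1/4$, the off-diagonal block has squared norm at most $9n/32$, and the remaining block is at least $\frac{9n}8I$. The same test gives $C\succeq\frac{3n}2A'$. So the perturbed optimum is at least $3n/2$.

All these instances satisfy (a) and (b) with the same data $Y=4nzz^\top$, $\nu_L=n$, $q=1$ and $p=4$, and we may take $a=5/4$. Each of the $m\binom n2$ symmetric pairs of positions must therefore be read with probability at least $1/3$. □
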